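# Auxiliary Variables Make Matrices with Small Subdeterminants Sparse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be an integer matrix with $n$ columns and full row rank, whose maximal subdeterminants are at most $\Delta\ge 2$ in absolute value. We show that $Ax=b$ is equivalent to a rational system with auxiliary variables that has only $n(\log n\Delta)^{O(1)}$ non-zeros. Similarly, an $m\times n$ integer matrix with all subdeterminants at most $\Delta$ can, after preprocessing, be applied to a vector in $(m+n)(\log (m+n)\Delta)^{O(1)}$ arithmetic operations. The exponents are absolute constants, though very large ones. A randomized algorithm finds these representations in expected polynomial time. It follows that, for $n\times n$ matrices, a bound $\Delta$ on all subdeterminants guarantees a linear circuit of size $n^{1+o(1)}$ exactly when $\log\Delta=n^{o(1)}$. The proof cuts the matrix into totally unimodular pieces and thin remainders.

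## 1. Introduction

The cost of handling a large set of linear constraints depends heavily on the number of non-zero coefficients, and this number depends on how the constraints are written. Hoffman and McCormick (1982) asked for the sparsest system that row operations can produce from

$$Ax=b. \tag{1}$$

They solved this problem when every submatrix has the rank that its sparsity pattern predicts. They then asked whether the "lucky" cancellation found in real matrices could be exploited for some interesting class with special structure. With no structure, the problem is hard even to approximate (Gottlieb and Neylon (2010)).

We study a central class in integer programming, the matrices with small subdeterminants. We also allow new variables, which gives the Extended Sparseness Problem (ESP):

Given (1), find a system

$$\overline{A}x+\overline{D}y=\overline{b} \tag{2}$$

with few non-zeros, such that $x$ solves (1) if and only if $(x,y)$ solves (2) for some $y$.

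Suppose that $A$ is an integer $m\times n$ matrix of rank $m$ whose $m\times m$ subdeterminants are at most $\Delta\ge2$ in absolute value. We shall construct a system (2) with

$$n\,(\log n\Delta)^{O(1)}$$

non-zeros, however dense $A$ is. The construction comes from a linear circuit of nearly linear size for any matrix whose subdeterminants are all small. Morgenstern (1973) showed that a large subdeterminant forces a circuit with bounded coefficients to be large. Our result is a partial converse: for fixed $\epsilon>0$, an $n\times n$ integer matrix that needs circuits of size $n^{1+\epsilon}$ has a subdeterminant of size $2^{n^{\Omega(\epsilon)}}$.

For totally unimodular matrices, small circuits follow from the decomposition theorem of Seymour (1980). Beyond that case, structure has been exploited mainly for $\Delta=2$ (Artmann, Weismantel and Zenklusen (2017)), or for fixed $\Delta$ and special matrices (see, *e.g.*, Fiorini, Joret, Weltge and Yuditsky (2021)). In general, the number of distinct columns is at most $m^2\Delta^{O(1)}$ (Lee, Paat, Stallknecht and Xu (2023), Pribytkova et al. (2026)). This can be combined with the spanning trees of Welzl (1988), which Anand, van den Brand and McCarty (2025) use for fast matrix-vector products. The result is a circuit of size about $n^{3/2}\Delta^{O(1)}$, the best general bound that we can extract from the literature. We lower the exponent of $n$ to one and replace $\Delta$ by $\log\Delta$.

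Section 2 shows that many columns lie in a subspace of dimension $O(\log\Delta)$, so that a few pivots make many columns fairly sparse. Section 3 turns these columns into a totally unimodular piece. Section 4 assembles the pieces and gives a lower bound. Section 5 discusses how the result can be used, and Section 6 lists open questions.

## 2. Circuits, Subdeterminants and Heavy Subspaces

Logarithms are to base 2, and all implied constants are absolute. We write $B_{RC}$ for the submatrix of $B$ with rows $R$ and columns $C$. A bullet stands for all rows or all columns.

A **linear circuit** for an $m\times n$ matrix $B$ is an acyclic digraph with weighted arcs, $n$ input sources and $m$ output sinks. Each node other than an input takes the weighted sum of the values of its predecessors, and input $x$ must give output $Bx$. Let $c(B)$ be the least number of arcs in such a circuit. It is at most the number of non-zeros of $B$. Reversing arcs, and joining circuits in parallel or in series, gives

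$$c(B^T)=c(B),\qquad c(B+B')\le c(B)+c(B'),\qquad c(BB')\le c(B)+c(B'). \tag{3}$$

For example, the $n\times n$ lower triangular matrix of ones is dense, but the recurrence $y_i=y_{i-1}+x_i$ computes it with $O(n)$ arcs. All totally unimodular matrices behave in much the same way.

**Theorem 1.** If $U$ is an $m\times n$ totally unimodular matrix, then a circuit for $U$ with $O((m+n)\log(m+n))$ arcs, all of weight $\pm1$, can be found in polynomial time. (The Appendix derives this from Seymour's theorem.) □

We need a measure of subdeterminants that survives pivoting. Let $E$ be a finite family of rational vectors, and let $\Lambda(E)$ be the lattice that it generates. Define $\Delta(E)$ to be the largest index $[\Lambda(E):\Lambda(F)]$, where $F\subseteq E$ ranges over the bases of the span of $E$. For a rational matrix $B$, let $\Delta(B)$ be this quantity for the columns of $(I\ \ B)$.

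The indices are proportional to the absolute determinants of the bases, and their greatest common divisor is 1. So $\Delta(B)$ is found by listing all subdeterminants of $B$, including the empty one, scaling the list to coprime integers, and taking the largest absolute value. Consequently:

- Transposing $B$ preserves $\Delta(B)$, and taking a submatrix cannot increase it.
- Every subdeterminant of $B$ is a ratio of integers of absolute value at most $\Delta(B)$.
- For integer $B$, $\Delta(B)$ is the largest absolute subdeterminant.
- $\Delta(B)=1$ exactly when $B$ is totally unimodular.

For $X\subseteq E$, let $E/X$ be the image of $E$ modulo the span of $X$.

**Theorem 2.** $\Delta(X)\,\Delta(E/X)\le\Delta(E)$.

*Proof.* Let $F_1$ be a basis of $X$, and let $F_2\subseteq E$ map to a basis $\overline F_2$ of $E/X$. Then

$$[\Lambda(E):\Lambda(F_1\cup F_2)]=[\Lambda(E)\cap\operatorname{span}X:\Lambda(F_1)]\cdot[\Lambda(E/X):\Lambda(\overline F_2)].$$

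The first factor is at least $[\Lambda(X):\Lambda(F_1)]$. Maximize over $F_1$ and $F_2$. □

In particular, if $B$ lists the coordinates of some members of $E$ in a basis taken from $E$, then $\Delta(B)\le\Delta(E)$.

Until the end of Section 3, fix integers $h\ge1$ and $L\ge2$. **Every given family or matrix satisfies $\Delta\le2^h$, and every given matrix has at most $2^L$ rows and columns in total.**

The next theorem is the main arithmetic step. Small subdeterminants make most coordinates of a random vector nearly predictable from a few others, and the lattice turns good predictions into exact ones. The use of subdeterminants to control second moments is familiar from discrepancy theory (see Matoušek (2013)).

**Theorem 3.** There are absolute constants $\kappa\ge1$ and $\gamma>0$ with the following property. If $E$ has rank $k\ge\kappa h$ and $\mu$ is a probability distribution on $E$, then some subspace of dimension at most $15k/16$ has $\mu$-mass at least $\gamma$.

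*Proof.* Take coordinates in any basis from $E$. Then all subdeterminants formed from members of $E$ are at most $2^h$ in absolute value, and $\mathbb Z^k$ has index at most $2^h$ in $\Lambda(E)$.

*Predicting coordinates.* Given a distribution $\nu$ on $E$, regard the coordinates as elements of $L^2(\nu)$. Any set of coordinates can be ordered greedily, by always taking next the one farthest from the span of those already taken. Let $d_1\ge d_2\ge\cdots$ be the squared distances. The product $d_1\cdots d_i$ is a Gram determinant. By Cauchy–Binet, it is $1/i!$ times the expected squared determinant of $i$ independent samples, restricted to the first $i$ coordinates. Hence

$$d_1\cdots d_i\le 4^h/i!\ \text{ for all } i,\qquad d_i\le 4e/i\le 11/i\ \text{ for } i\ge h. \tag{4}$$

Let $q$ be a large perfect cube, to be fixed at the end. No implied constant in this proof depends on $q$. Put

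$$M=2^{q^{2/3}},\qquad w=44Mq,\qquad \kappa=10w,\qquad t=\lfloor k/M\rfloor .$$

Then $t\ge h$, $Mt\le k\le2Mt$, and $qt\le k/4$.

Let $J$ consist of the first $qt$ coordinates in the greedy order for $\mu$. For $j\notin J$, let $r_j(x)$ be $x_j$ minus its best linear prediction from $x_J$. By (4), $\mathbb E_\mu r_j^2\le11/(qt)$.

*Removing large errors.* At least half of the $\mu$-mass lies on vectors satisfying

$$\sum_{j\notin J}r_j(x)^2\le \frac{22k}{qt}\le\frac{44M}{q}. \tag{5}$$

Such a vector has $|r_j(x)|>1/q$ for at most $w$ values of $j$.

Choose a random set $I$ of $\lceil k/4\rceil$ coordinates outside $J$. Since $k\ge10w$, it misses any given $w$ coordinates with probability at least $2^{-w}$. Let $E'$ consist of the vectors that satisfy (5) and have $|r_j(x)|\le1/q$ for all $j\in I$. Its expected mass is at least $2^{-w-1}$. Fix any $I$ for which $\mu(E')\ge2^{-w-2}$, and let $\nu$ be $\mu$ conditioned on $E'$.

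By (5), the average of $\mathbb E_\nu r_j^2$ over $j\in I$ is at most $88/(qt)$. So there is a set $I'\subseteq I$ with $|I'|\ge k/8$ such that

$$|r_j|\le 1/q \text{ on } E'\quad\text{and}\quad \mathbb E_\nu r_j^2\le176/(qt)\qquad (j\in I'). \tag{6}$$

*A random sum.* Put $N=\lfloor k/16\rfloor$ and $p=t/N\le32/M$. Let

$$S=\sum_{l=1}^N\xi_lX_l,$$

where the $X_l$ have distribution $\nu$, each $\xi_l$ is $+1$ or $-1$ with probability $p/2$ apiece and is 0 otherwise, and all these variables are independent. Every linear function $r$ satisfies $\mathbb E\,r(S)^2=t\,\mathbb E_\nu r^2$. We claim that the entropy of the restriction of $S$ to $I'$ satisfies

$$H(S_{I'})=O(t\sqrt q). \tag{7}$$

We use the fact that an integer random variable $Z$ with $\mathbb EZ^2\le v$ has

$$H(Z)\le\tfrac12\log\max(1,v)+O(\min(1,\sqrt v)). \tag{8}$$

This follows from Gibbs' inequality, applied with the distribution proportional to $e^{-az^2}$, where $a=1/v$ if $v\ge1$ and $a=1/\sqrt v$ otherwise.

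First reveal $S$ modulo $\mathbb Z^k$, at a cost of at most $h$ bits. Now suppose that a coordinate is predicted, with error $r$, from coordinates already revealed. Then $r$ is known modulo 1. So the coordinate is determined by the integer $Z$ nearest to $r$, and $|Z|\le2|r|$.

Reveal the coordinates in $J$ in their greedy order for $\nu$, with squared distances $d_i$. For the $i$th coordinate, (8) applies with $v=4td_i$. If $4td_i>1$ for exactly $u$ indices, then by (4) the first terms of (8) sum to at most

$$\tfrac12\log\big(4^h(4t)^u/u!\big)=O(t).$$

The second terms sum to $O\big(h+\sum_{i\le qt}\sqrt{t/i}\big)=O(t\sqrt q)$.

Next reveal the coordinates $j\in I'$, whose prediction errors from $S_J$ are $r_j(S)$. By (6) and the inequality $\cosh z\le1+z^2$ for $|z|\le1$,

$$\mathbb E\,e^{\lambda r_j(S)}\le e^{176\lambda^2/q}\qquad(|\lambda|\le q).$$

Taking $\lambda=\pm q/1000$ gives $\Pr(|r_j(S)|\ge z)\le2e^{-qz/2000}$ for all $z\ge1/2$. So the nearest integer has second moment $e^{-\Omega(q)}$. By (8), these coordinates cost at most $2Mt\,e^{-\Omega(q)}=O(t)$ bits in all. This proves (7).

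*Finding the subspace.* Let $\rho$ be the rank of $X_1,\ldots,X_N$ restricted to $I'$. Condition on the $X_l$, select $\rho$ of them with independent restrictions, and condition on the $\xi_l$ of the others. Then $S_{I'}$ determines the remaining $\rho$ values $\xi_l$. Therefore

$$H(S_{I'})\ge \mathbb E\rho\cdot p\log(1/p)\ge\frac{\mathbb E\rho}{N}\,t\,(q^{2/3}-5).$$

Comparing with (7), we can fix $q$ so that $\mathbb E\rho\le N/2$.

Let $V_l$ be the space of vectors whose restriction to $I'$ is spanned by the restrictions of $X_1,\ldots,X_{l-1}$. Its codimension is at least $|I'|-N\ge k/16$. Also

$$\sum_l\mathbb E\,\nu(V_l)=N-\mathbb E\rho\ge N/2.$$

So with probability at least $1/3$, some $V_l$ has $\nu(V_l)\ge1/4$. The theorem follows with $\gamma=2^{-w-4}$. □

Because only a constant factor is lost, this step can be repeated.

**Theorem 4.** If $E$ has rank at most $k$, where $k\ge2$, then some subspace of dimension less than $\kappa h$ contains a fraction $k^{-O(1)}$ of the members of $E$.

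*Proof.* While the rank is at least $\kappa h$, apply Theorem 3 to the uniform distribution and keep the members in the resulting subspace. By Theorem 2, $\Delta$ does not increase. There are $O(\log k)$ steps. □

The loss in Theorem 4 is polynomial in the rank, so we apply it only to a small sample of the rows. The sampling argument is standard (see Clarkson (1995)).

**Theorem 5.** Let $B$ be $m\times n$ and let $0<\eta\le1$. There are a non-singular submatrix $B_{IK}$ of order at most $\kappa h$, possibly empty, and a set $C$ of at least $n(\eta/hL)^{O(1)}$ columns, such that each column in $C$ of

$$S=B-B_{\bullet K}B_{IK}^{-1}B_{I\bullet} \tag{9}$$

has at most $\eta m$ non-zeros.

*Proof.* Over all choices of $I$ and $K$ of size at most $\kappa h$, the matrices (9) have at most $2^{(2\kappa h+1)L}$ columns in total. Draw $k=\lceil(2\kappa h+2)L/\eta\rceil$ rows independently at random. With probability at least $1/2$, each of these columns that has more than $\eta m$ non-zeros is non-zero in a sampled row. Fix such a sample.

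Apply Theorem 4 to the columns of $B$ restricted to the sample, and let $C$ index those in the resulting subspace. Let $K\subseteq C$ index a basis of these restrictions, and choose $I$ within the sample so that $B_{IK}$ is non-singular. The columns of $S$ in $C$ vanish on the whole sample. So each has at most $\eta m$ non-zeros. □

## 3. Zero Blocks and the One Piece Algorithm

Theorem 5 gives many columns with small supports. We next want many columns with a small *common* support. For this we use the bipartite graph of the sparsity pattern.

An **odd theta** is an induced subgraph consisting of a row, a column not adjacent to it, and three internally disjoint paths between them. It is well known that the graph of a totally unimodular matrix has no odd theta (see Truemper (1982)). Indeed, the entries on an induced cycle must sum to 0 modulo 4, since otherwise they form a subdeterminant $\pm2$. But the three paths have odd sums, and three odd numbers cannot sum in pairs to 0 modulo 4.

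Call two vertex sets **separated** if they are disjoint and no edge joins them. The next theorem is a bipartite relative of results of Chudnovsky, Scott, Seymour and Spirkl (2021) and Davies (2023). We need the separated sets to lie on opposite sides, and the subgraph to be small. The first step of the proof is the ball growing of Awerbuch (1985). The second adapts the merging argument of Liebenau, Pilipczuk, Seymour and Spirkl (2019).

**Theorem 6.** There is an absolute constant $\beta>0$ with the following property. Let $\mathcal G$ be a bipartite graph with non-empty sides and at most $2^L$ vertices. Suppose that each vertex is adjacent to at most a fraction $\theta=\beta/L^2$ of the other side. Then $\mathcal G$ contains either

(a) a set of rows and a set of columns that are separated, each forming at least a fraction $\beta$ of its side, or

(b) an odd theta with at most $L/\beta$ vertices.

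*Proof.* Give each side total mass 1, spread uniformly, and write $\mu$ for mass. Let $\epsilon=10^{-9}$. We shall choose $\beta$ much smaller than $\epsilon$, so we may assume:

$(*)$ No two sets of mass at least $\epsilon$ on opposite sides are separated.

Then $\mathcal G$ has an edge, and so every vertex has mass at most $\theta$. Write $N[T]$ for $T$ together with its neighbors. Thus $\mu(N[T])\le2\theta|T|$. A **bush** is a vertex set with a root, from which each of its vertices can be reached by a path of length $O(L)$ inside the set.

*Step 1. If $Y$ and $Z$ lie on opposite sides and have mass at least $5\epsilon$, then some bush $T\subseteq Y\cup Z$ has $\mu(T\cap Y)\ge\epsilon$.*

In the graph induced on $Y\cup Z$, grow a ball about any vertex until the next layer has at most $\epsilon$ times the mass of the ball. Its radius is $O(L)$, because each vertex has mass at least $2^{-L}$. Set the ball aside, discard the next layer, and repeat in the remaining graph.

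The balls are pairwise separated, and the discarded mass is at most $2\epsilon$. If every ball had mass less than $\epsilon$ in $Y$, we could divide the balls into two groups, each with mass at least $\epsilon$ in $Y$. One of the groups would have mass at least $\epsilon$ in $Z$, contradicting $(*)$.

*Step 2. If $Y_0$ and $Z_0$ lie on opposite sides and have mass at least $1/2$, then there are pairwise separated bushes $T_1,T_2,T_3\subseteq Y_0\cup Z_0$, and a set $Z\subseteq Z_0$ of mass at least $2\epsilon$ disjoint from them, such that every vertex of $Z$ has a neighbor in every $T_i$.*

Split $Z_0$ into eight blocks of mass at least $1/20$, and start with the reservoir $Y=Y_0$. Each block will own some bushes, initially none. We maintain three conditions:

- All owned bushes are pairwise separated.
- Each is separated from the reservoir and from every block except its owner.
- Each is disjoint from its owner and contains a neighbor of every vertex of its owner.

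In one round, take a block $Z^*$ that owns the fewest bushes. Split $Y$ into $Y_1$ and $Y_2$, each with at least a third of its mass. Apply Step 1 to $Y_1$ and $Z^*$. Add the vertices of the resulting bush, in breadth-first order, to an initially empty set $T$. Stop when $N[T]$ contains a quarter of $Y_2$ or a quarter of a block other than $Z^*$. By $(*)$, this must happen.

If only $Y_2$ has reached a quarter, continue by adding vertices of $N[T]\cap Y_2$ one at a time, until some block other than $Z^*$ reaches a quarter. This too must happen by $(*)$. These additions leave $N[T]\cap Y_2$ unchanged, and $T$ remains a bush. Since each addition changes masses by at most $2\theta$, the final $N[T]$ contains at most half of $Y_2$ and at most half of each block other than $Z^*$.

Give $T$ to one block that reached a quarter, and replace that block by its intersection with $N[T]$. Discard $Z^*$ and its bushes, remove $N[T]$ from the other blocks, and let $Y_2\setminus N[T]$ be the new reservoir. The three conditions persist, because $T\subseteq Y\cup Z^*$.

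The reservoir and the surviving blocks shrink by a factor of at most 6 per round. So all masses stay large enough for seven rounds, after which one block remains. The sum over blocks of $2^{\text{number of bushes owned}}$ starts at 8, and by the choice of $Z^*$ it never decreases. Hence the last block owns at least three bushes.

*Step 3. Joining a column to a row.*

Apply Step 2 to obtain bushes $T_i$ and a set $Z$ of columns. For $z\in Z$, let $P_i(z)$ be a shortest path in $T_i$ from the root to a neighbor of $z$, and let $P(z)$ be the union of these three paths. Let $\ell=O(L)$ bound the number of vertices on any such path in a bush from Step 2.

Call a vertex *popular* if it lies in $N[P(z)]$ for more than a fraction $12\ell\theta$ of the $z\in Z$. Since $\mu(N[P(z)])\le6\ell\theta$, the popular vertices have mass at most $1/2$. Apply Step 2 to the unpopular vertices, with the sides exchanged. This gives bushes $T_i'$ and a set $Y$ of rows. Define $Q_i(y)\subseteq T_i'$ and $Q(y)$ for $y\in Y$ in the same way as before.

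Put non-negative weights on the edges between $Z$ and $Y$, maximally subject to each vertex $v$ carrying weight at most $\mu(v)$. No edge joins two unsaturated vertices, so by $(*)$ the total weight is at least $\epsilon$.

Now make five independent draws: a uniform $a\in Z$, a uniform $b\in Y$, and three edges $z_iy_i$ chosen in proportion to their weights. Each of the eight resulting vertices equals a given $v$ with probability at most $\mu(v)/\epsilon$. There are two kinds of bad event.

- One of the eight vertices equals or is adjacent to a vertex from a different draw, or a vertex on the paths $P$ or $Q$ of a different draw. This has probability $O(\ell\theta/\epsilon)$.
- For a column $z$ and a row $y$ from different draws, $Q(y)$ meets $N[P(z)]$. The vertices of $Q(y)$ are unpopular, so this has probability $O(\ell^2\theta/\epsilon)$.

If $\beta$ is small enough, then with probability at least $1/2$ no bad event occurs. In that case the connected sets

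$$W_i=P_i(a)\cup P_i(z_i)\cup\{z_i,y_i\}\cup Q_i(y_i)\cup Q_i(b),\qquad i=1,2,3,$$

are pairwise separated and avoid $a$ and $b$. Each contains a neighbor of $a$ and a neighbor of $b$, and $a$ is not adjacent to $b$. Shortest paths from $a$ to $b$ through the three sets form an odd theta. It has at most $12\ell+8$ vertices, which is at most $L/\beta$ for small $\beta$. □

Call a set $C$ of columns of $B$ a **piece** if

$$B_{\bullet C}=FU, \tag{10}$$

where $U$ is totally unimodular, and $F$ has independent columns consisting of unit vectors and at most $\kappa h$ columns of $B$. If $B$ has $m$ rows, then (3) and Theorem 1 give

$$c(B_{\bullet C})=O\big(|C|L+m(h+L)\big). \tag{11}$$

The proof of the next theorem is a procedure, which we call the **One Piece Algorithm (OPA)**.

**Theorem 7.** Let $B$ be $m\times n$ with $m\ge16\kappa h^2$. Then either $B$ has a piece with at least $n/(hL)^{O(1)}$ columns, or the columns of $(I\ \ B)$ contain a subfamily $Y$ of rank at most $m/(8h)$ with $\Delta(Y)\ge2$.

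*Proof.* Put $\delta=1/(16h)$ and $\eta=\delta\theta/2$. Take $I$, $K$, $C$ and $S$ from Theorem 5, noting that $|K|\le\delta m$. The rows $I$ of $S$ are zero. Its other rows give the coordinates of the columns of $B$, modulo the columns $K$, in the basis of unit vectors outside $I$.

We maintain a set $R$ of rows, disjoint from $I$, that contains the support of $S_{\bullet C}$. Initially $R$ consists of all rows outside $I$.

Suppose that $|R|>\delta m$. Each column of $S_{RC}$ has at most $\theta|R|/2$ non-zeros. So at least half the rows of $S_{RC}$ have at most $\theta|C|$ non-zeros, and Theorem 6 applies to these rows and the columns $C$.

In case (b), let $Y$ consist of the columns $K$ of $B$, the columns of $B$ that occur in the odd theta, and the unit vectors of all rows in which the latter columns of $S$ are non-zero. Its rank is at most

$$|K|+(L/\beta)\eta m\le2\delta m.$$

Modulo the columns $K$, it has a coordinate matrix containing an odd theta. So $\Delta(Y)\ge2$ by Theorem 2, and we stop.

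In case (a), we have a zero block $S_{R'C'}$ with $|R'|\ge\beta|R|/2$ and $|C'|\ge\beta|C|$. Replace $R$ by $R\setminus R'$ and $C$ by $C'$, and repeat.

After $O(\log(1/\delta))$ repetitions we have $|R|\le\delta m$, and still $|C|\ge n/(hL)^{O(1)}$. Let $F$ consist of the unit vectors of $R$ and the columns $K$ of $B$. These are at most $2\delta m$ independent vectors, and by (9) they span the columns $C$. So (10) holds for a unique $U$. If $U$ is totally unimodular, then $C$ is a piece. Otherwise let $Y$ consist of the columns of $F$ and of $B_{\bullet C}$. □

## 4. An Algorithm for (ESP)

Both outcomes of (OPA) make progress. A piece is cheap by (11), and factoring out a subfamily $Y$ with $\Delta(Y)\ge2$ at least halves $\Delta$. This repeated halving is the "stack" argument of Geelen, Nelson and Walsh (2024). Together they give the **Decomposition Algorithm (DA)**:

> Given an $m\times n$ matrix $B$ with $\Delta(B)\le2^h$.
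>
> 1. If $m<20\kappa h^2$, output one arc for each non-zero and stop. Otherwise let $E$ be the columns of $(I\ \ B)$, and put $X=\emptyset$.
> 2. Extend the independent family $X\subseteq E$ to a basis by adding unit vectors. Let $B_1$ and $B_2$ hold the coordinates of the columns of $B$ on $X$ and on the added unit vectors, respectively.
> 3. Repeatedly apply (OPA) to the columns of $B_2$ not yet placed in a piece. If it returns a subfamily $Y$ of $E/X$, add to $X$ members of $E$ that map to a basis of $Y$, discard the pieces, and return to Step 2.
> 4. When all columns lie in pieces, build a circuit for $B_2$ from them. Treat $B_1$ and $X^T$ recursively. Output the circuit given by $B=XB_1+B_2$, where $B_2$ is padded with zero rows.

**Theorem 8.** Let $B$ be a rational $m\times n$ matrix with $\Delta(B)\le\Delta$, where $\Delta\ge2$. In particular, $B$ may be any integer matrix whose subdeterminants are at most $\Delta$ in absolute value. Then

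$$c(B)\le(m+n)\,\big(\log (m+n)\Delta\big)^{O(1)}.$$

Given $B$ and $\Delta$, (DA) finds such a circuit in expected polynomial time. Its weights are ratios of integers of absolute value at most $\Delta$.

*Proof.* Take $h=\lceil\log\Delta\rceil$ and $L=\lceil\log 2(m+n)\rceil$. Every matrix in the recursion has at most $2^L$ rows and columns in total. The matrices $B_1$, $B_2$ and $X$ are submatrices of coordinate matrices of $E$, so each has $\Delta\le2^h$.

By Theorem 2, each return to Step 2 at least halves $\Delta(E/X)$. So there are at most $h$ returns, and each adds at most $m/(8h)$ vectors to $X$. Thus $|X|\le m/8$ throughout. In particular, $B_2$ has at least $7m/8\ge16\kappa h^2$ rows, as (OPA) requires.

Each piece takes a fraction $(hL)^{-O(1)}$ of the remaining columns, so there are $(hL)^{O(1)}$ pieces. Summing (11) shows that the circuit for $B_2$ has at most $G(m+n)$ arcs, where $G=(hL)^{O(1)}$. We may assume that this bound also covers Step 1.

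Let $T(m,n)$ be the largest size of the output on matrices with at most $m$ rows and $n$ columns, with $h$ and $L$ held fixed. By (3),

$$T(m,n)\le T(m/8,n)+T(m/8,m)+G(m+n).$$

Induction on $j$ gives $T(m,n)\le jG(n+2m)$ whenever $m<8^j$. This is the required size. Every weight is $\pm1$ or an entry of a matrix $B'$ with $\Delta(B')\le\Delta(B)$.

It remains to bound the time. The recursion makes $O(m^{1/3})$ calls, so it suffices to examine (OPA).

- Theorem 3 is used only for uniform distributions on explicit families, and its predictions are rational least squares computations.
- The random choices in Theorems 3, 5 and 6 succeed with probability bounded below by an absolute constant. In each case the desired outcome can be checked directly, so we repeat until it occurs.
- Every appeal to $(*)$ in Theorem 6 concerns two sets that have been constructed. If the appeal fails, those sets give outcome (a).
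- Total unimodularity can be tested in polynomial time (Schrijver (1986), Chapter 20).

All matrices passed between steps have entries that are ratios of integers bounded by $\Delta$. So the expected number of bit operations is polynomial. □

A circuit is a sparse triangular system of equations, and this gives the result for (ESP).

**Theorem 9.** Let $A$ be an integer $m\times n$ matrix of rank $m$ whose $m\times m$ subdeterminants are at most $\Delta\ge2$ in absolute value, and let $b$ be rational. Then (1) is equivalent to a rational system (2) with $n(\log n\Delta)^{O(1)}$ non-zeros, in which $x$ determines $y$. Given $A$, $b$ and $\Delta$, this system can be found in expected polynomial time.

*Proof.* The family of columns of $A$ has $\Delta(E)\le\Delta$. Choose a basis $F$ of columns, let $N$ index the other columns, and rewrite (1) as

$$x_F+Bx_N=A_{\bullet F}^{-1}b.$$

Then $\Delta(B)\le\Delta$. Take the circuit for $B$ from Theorem 8. Introduce a variable and its defining equation for each node other than an input, and replace $Bx_N$ by the output variables. The number of non-zeros is linear in the number of arcs plus $m$. □

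A standard counting argument shows that the dependence on $\log\Delta$ cannot be much less than linear.

**Theorem 10.** For $2\le k\le n$, some $n\times n$ matrix $B$ with entries 0 and 1 has all subdeterminants at most $k^k$ in absolute value and has $c(B)=\Omega(kn/\log n)$. This holds even if real weights are allowed.

*Proof.* Consider the $2^{kn}$ such matrices that vanish outside the first $k$ rows. They satisfy the bound on subdeterminants. Suppose that each has a circuit with at most $s\le n^2$ arcs. There are $n^{O(s)}$ possible digraphs. For each of them, the $n^2$ matrix entries are polynomials of degree at most $s$ in at most $s$ weights.

By Rónyai, Babai and Ganapathy (2001), $r$ polynomials of degree at most $d$ in $s$ variables have at most $\binom{rd+s}{s}$ zero patterns. Here this number is $n^{O(s)}$. Hence $2^{kn}\le n^{O(s)}$. □

By Theorems 8 and 10, the largest value of $c(B)$ over $n\times n$ integer matrices with subdeterminants at most $\Delta$ is $n^{1+o(1)}$ if and only if $\log\Delta=n^{o(1)}$.

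## 5. Practicalities

The constants in Theorems 3 and 6 are extremely poor, and they enter the exponent in Theorem 8. We therefore do not propose (DA), as it stands, as a presolve routine. It also uses exact arithmetic, and we make no claim about its numerical stability. Unlike the algorithm of Hoffman and McCormick, it need not find the sparsest representation of an individual matrix.

The value of $\Delta$ need not be known. A wrong value of $h$ can affect termination and size, but any circuit that (DA) returns is correct. One can try each $h$ up to the Hadamard bound, with a time limit, and keep the smallest output.

Since $x$ determines $y$ in Theorem 9, any objective, bounds or integrality conditions on $x$ carry over unchanged, and the new variables can be left free and continuous. Inequalities $Bx\le b$ are handled directly by Theorem 8. The same theorem applies to every simplex tableau of a matrix as in Theorem 9, and to the transpose of that tableau.

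Theorem 8 also bounds storage. An $m\times n$ integer matrix with subdeterminants at most $\Delta$ is specified by $(m+n)(\log(m+n)\Delta)^{O(1)}$ bits.

## 6. Further Questions and Conclusion

Small subdeterminants force enough cancellation to remove almost all the non-zeros of a dense system, once auxiliary variables are allowed. Two questions remain.

First, can row operations alone achieve $n(\log n\Delta)^{O(1)}$ non-zeros? Our pieces are totally unimodular only after $X$ has been factored out, and the auxiliary variables carry the missing part.

Second, is the true circuit bound $(m+n)\log\Delta$, up to powers of $\log(m+n)$? Theorem 10 shows that this would be best possible.

## Appendix.

*Proof.* (of Theorem 1) We use Seymour's theorem in the form given by Schrijver (1986), Section 19.4. Every totally unimodular matrix $U$ satisfies at least one of the following.

(i) $U$ or $U^T$ is a network matrix, or $U$ is one of finitely many $5\times5$ matrices.

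(ii) Some row or column has at most one non-zero, or two rows or two columns are linearly dependent.

(iii) After permuting rows and columns, $U=\begin{pmatrix}P&Q\\R&D\end{pmatrix}$, where $\operatorname{rank}Q+\operatorname{rank}R\le2$, and each of $P$ and $D$ has at least four rows and columns in total.

An applicable case, and the network in case (i), can be found in polynomial time (Schrijver (1986), Chapter 20).

Let $N=m+n$. A network matrix is applied by computing the imbalance at each node and summing over subtrees, which takes $O(N)$ arcs. With (3), this settles case (i). In case (ii), one row or column can be deleted and then restored with $O(1)$ arcs.

In case (iii), we may assume that $D$ has $d\le N/2$ rows and columns in total. Write $Q=Q_0Y$ and $R=XR_0$, where $Q_0$ is a column basis of $Q$ and $R_0$ is a row basis of $R$. By Cramer's rule, $X$ and $Y$ have entries $0,\pm1$. Let $D_0$ be the part of $D$ in the selected rows and columns. Then

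$$U=\begin{pmatrix}I&0\\0&X\end{pmatrix}\begin{pmatrix}P&Q_0\\R_0&D_0\end{pmatrix}\begin{pmatrix}I&0\\0&Y\end{pmatrix}+\begin{pmatrix}0&0\\0&D-XD_0Y\end{pmatrix}.$$

The middle factor is a submatrix of $U$ with at most $N-d+2$ rows and columns. The identity blocks need no arcs, and $X$, $Y$ and $D_0$ have $O(d)$ entries. So in this case the size $f$ of the circuit obeys

$$f(N)\le f(N-d+2)+f(d)+O(d),\qquad 4\le d\le N/2.$$

The quantity $N-2$ splits as $(N-d)+(d-2)$, and the extra cost is proportional to the smaller part. Hence $f(N)=O(N\log N)$, and the recursion has $O(N)$ steps. □
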